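# The Fastest Possible Convergence of Inertial and Correction Methods for the Volterra Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast methods with inertial and correction terms can converge on the pseudomonotone equilibrium problem in $L^2[0,1]$ generated by the Volterra operator, a test problem of Nwakpa et al. We consider span methods. These start from one point other than the solution and move only along operator values already computed, with any number of inertial and correction terms and arbitrary coefficients. Let $R_n\ge0$ be nondecreasing. We prove that some span method, from some starting point, has error at most $e^{-R_n}$ after $n$ evaluations for all large $n$ if and only if $\sum R_n^2/n^3<\infty$. In particular, no span method converges linearly from any starting point. For the subgradient extragradient method of Nwakpa et al., started at rest at a nonzero point of norm at most $1.98$ with first stepsize at most $1$, the criterion is $\sum R_n/n^{3/2}<\infty$. If the starting function is also absolutely continuous and nonzero at $t=0$, the error of that method is asymptotic to an explicit multiple of $n^{-1/4}$, while the best span method has error of order $1/n$.

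**Keywords:** Equilibrium problems; inertial term; correction terms; lower bounds; Volterra operator; quasi-analyticity.

**Mathematics Subject Classification:** 47J25; 65K15; 47G10; 30D60.

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f$ be a bifunction that vanishes on the diagonal. The equilibrium problem [2] is to

$$\text{find }\bar v\in\mathcal C\text{ such that } f(\bar v,z)\ge0\quad\text{for all } z\in\mathcal C. \tag{1.1}$$

For pseudomonotone bifunctions of Lipschitz type, the basic algorithm is the extragradient method of Quoc, Muu and Nguyen [19]. Its subgradient variant follows Censor, Gibali and Reich [5] and solves the second subproblem over a half-space.

Inertial and correction terms are added to such methods to speed them up. Kim [12] and Maingé [14] obtained fast residual rates for monotone inclusions with one correction term. Nwakpa, Izuchukwu, Okeke, Uzun Ozsahin and Adamu [18] adopted a scheme of Izuchukwu et al. with two correction terms. They apply a self-adaptive subgradient extragradient step at the point

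$$w_n=y_n+\alpha(y_n-y_{n-1})+\delta(1+\alpha)(w_{n-1}-y_n)-\alpha\delta(w_{n-2}-y_{n-1}). \tag{1.2}$$

They prove weak convergence for pseudomonotone problems, and an $R$-linear rate for strongly pseudomonotone problems when $\alpha=0$. Their infinite-dimensional evidence for the benefit of several correction terms is [18, Example 5.3]:

$$\begin{gathered}\mathcal H=L^2[0,1],\qquad \mathcal C=\{x:\|x\|\le2\},\qquad f(x,y)=\langle Ax,y-x\rangle,\\ Ax=e^{-\|x\|}Vx,\qquad Vx(t)=\int_0^t x(s)\,ds .\end{gathered} \tag{1.3}$$

We ask whether more correction terms, better coefficients or a well-chosen starting point can give a linear rate on (1.3) and, if not, how close they can come.

The usual lower bounds do not answer this question. Those of Nemirovsky [16] and Golowich et al. [7], and the recent ones of Jang and Ryu [10] and Jiang and Yoon [11], concern a worst-case instance and starting point. Here the instance is fixed, and we ask about the *best* starting point.

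The closest earlier work concerns powers of one fixed function of $V$. Norms of the powers of $I-V$ and of their differences were estimated by Tsedenbayar [21] and by Montes-Rodríguez, Sánchez-Álvarez and Zemánek [15]. Bermudo, Montes-Rodríguez and Shkarin [1] estimated individual orbits $\phi(V)^nx$ and applied the Denjoy–Carleman theorem to $I-cV$; see also Léka [13]. The link with quasi-analyticity is therefore not ours, and we claim no priority for the analogue of Theorem 3.9 for powers of a fixed polynomial. Polynomial methods in infinite dimensions are studied in [4, 17]. We know of no earlier result that determines the possible decay of $\phi_n(V)x$ when both the polynomials $\phi_n$ and the vector $x$ are free.

Our contributions, all for problem (1.3) and nondecreasing $R_n\ge0$, are the following.

- Span methods (Definition 2.1) can attain the error $e^{-R_n}$ from some nonzero starting point exactly when $\sum R_n^2/n^3<\infty$. This is our main result, Theorem 3.7. It excludes a linear rate for every such method and every nonzero starting point.
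- Under Assumptions 3.1, which restrict the initial data and the first stepsize, the method of [18] converges in norm. It can attain $e^{-R_n}$ exactly when $\sum R_n/n^{3/2}<\infty$ (Theorem 3.9).
- For absolutely continuous starting functions with $x(0)\ne0$, we find the exact asymptotic error of the best span method and, under the same assumptions, of the method of [18] (Theorem 4.1).

Section 2 collects definitions and lemmas. Section 3 proves the two criteria, and Section 4 gives the exact rates. Section 5 applies them to the test data of [18].

## 2. Preliminaries

From now on $\mathcal H,\mathcal C,f,A,V$ are as in (1.3). The operator $V$ is injective and quasinilpotent, $\|V\|=2/\pi$, and $\langle Vx,x\rangle=\frac12(\int_0^1x)^2$. The map $x\mapsto e^{-\|x\|}x$ is nonexpansive, because its derivative is self-adjoint with eigenvalues $e^{-\|x\|}$ and $(1-\|x\|)e^{-\|x\|}$. Hence

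$$\langle Ax,x\rangle\ge0,\qquad \|Ax-Ay\|\le\tfrac2\pi\|x-y\|,\qquad \|Ax\|\le\tfrac{2}{\pi e}. \tag{2.1}$$

Thus $f$ is of Lipschitz type. It is pseudomonotone, since $Ax$ is a positive multiple of $Vx$ and $V$ is monotone. A solution of (1.1) satisfies $A\bar v=-c\bar v$ for some $c\ge0$. As $V$ has no eigenvalues, the only solution is $0$. The error of a point is therefore its norm.

**Definition 2.1.** A *span method started at $x$* is a sequence with $x_0=x$ and

$$x_n\in x+\operatorname{span}\{Ax_0,\dots,Ax_{n-1}\},\qquad n\ge1 .$$

Let $\mathcal P_n$ be the set of real polynomials $\phi$ of degree at most $n$ with $\phi(0)=1$, and put

$$E_n(x)=\min_{\phi\in\mathcal P_n}\|\phi(V)x\|.$$

**Remark 2.2.**

(i) An inertial or correction term is a multiple of the difference of two earlier points. Any number of them is therefore allowed, and the coefficients may depend on anything. By induction, every point formed after $n$ evaluations of $A$ equals $\phi(V)x$ for some $\phi\in\mathcal P_n$. So $\|x_n\|\ge E_n(x)$. Since $\phi(V)$ is invertible, $E_n(x)>0$ for $x\neq0$.

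(ii) Conversely, let $x\ne0$. By perturbing minimizers, choose $\phi_n\in\mathcal P_n$ of degree exactly $n$ with $\|\phi_n(V)x\|\le2E_n(x)$. Then $x_n=\phi_n(V)x$ is a span method.

(iii) A second starting point and active projections onto $\mathcal C$ are excluded. Some such restriction is necessary: the line through $x$ and $2x$ contains the solution, and so does the line through a point outside $\mathcal C$ and its projection.

We write $p=\sigma+i\xi$ and $X(p)=\int_0^1e^{-pt}x(t)\,dt$. This function is entire, and $|X|\le\|x\|$ for $\sigma\ge0$. Put

$$\Theta_x(\omega)=\Big(\int_{|\xi|\ge\omega}|X(i\xi)|^2d\xi\Big)^{1/2}+\sup_{\sigma\ge0,\ |p|\ge\omega}|X(p)| .$$

By Plancherel's theorem and approximation by step functions, $\Theta_x(\omega)$ decreases to $0$ as $\omega\to\infty$.

For $S\subset(0,\infty)$, let $\ell(S)=\int_S ds/s$ be its logarithmic measure. For $p,q$ in the open right half-plane, let

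$$G(p,q)=\log\Big|\frac{p+\bar q}{p-q}\Big|=\frac12\log\Big(1+\frac{4\sigma\operatorname{Re}q}{|p-q|^2}\Big).$$

Then

$$0\le G(p,q)\le\frac{2\sigma\operatorname{Re}q}{|p-q|^2},\qquad \int_{\mathbb R}G(\sigma+i\xi,q)\,d\xi=2\pi\min\{\sigma,\operatorname{Re}q\}. \tag{2.2}$$

**Lemma 2.3** (Canonical factorization [6, Chapter II]). *Let $X\not\equiv0$ be entire with $|X|\le1$ for $\sigma\ge0$. Let $q_k$ be its zeros in $\sigma>0$, counted with multiplicity. There is $a\ge0$ such that, for $\sigma>0$,*

$$\log\frac1{|X(p)|}=a\sigma+\frac1\pi\int_{\mathbb R}\frac{\sigma}{|p-i\eta|^2}\log\frac1{|X(i\eta)|}\,d\eta+\sum_kG(p,q_k). \tag{2.3}$$

*Let $\nu$ be the measure with density $\frac1\pi\log(1/|X|)$ on the imaginary axis and mass $2\operatorname{Re}q_k$ at each $q_k$. Then $\int(1+|q|^2)^{-1}d\nu(q)<\infty$.*

The next lemma is a Remez inequality for logarithmic measure. Its proof is the classical interpolation argument for inequalities of this kind; see [3] for background.

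**Lemma 2.4.** *Let $\Pi$ be a polynomial of degree at most $n$, where $n\geq1$, with $\Pi(0)=1$. Let $S\subset(0,\infty)$ be compact with $\ell(S)\ge\log K$, where $K\ge4$. Then $\max_S|\Pi|\ge\exp(-4n/\sqrt K)$.*

*Proof.* Let $1=t_0<\dots<t_n=K$ be the extremal points of the Chebyshev polynomial $T_n$ transplanted to $[1,K]$. Choose $s_k\in S$ with $\ell(S\cap(0,s_k])=\log t_k$. Then $s_k/s_j\ge t_k/t_j$ for $k>j$, so $|1-s_k/s_j|\ge|1-t_k/t_j|$ for all $j\ne k$. Lagrange interpolation at the $s_k$, evaluated at $0$, gives

$$1\le\max_S|\Pi|\sum_k\prod_{j\ne k}|1-t_k/t_j|^{-1}=\max_S|\Pi|\;T_n\Big(\frac{K+1}{K-1}\Big).$$

The equality is Lagrange's formula for the transplanted $T_n$, whose terms at $0$ all have the same sign. Finally,

$$T_n\Big(\frac{K+1}{K-1}\Big)\le\Big(\frac{\sqrt K+1}{\sqrt K-1}\Big)^n\le e^{4n/\sqrt K}.\qquad\square$$

**Lemma 2.5.** *Let $\phi$ be a real polynomial of degree $d$, and put $P(p)=\phi(1/p)$.*

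*(i) There are a polynomial $Q$ in $1/p$ of degree at most $d$ and an entire function $Z$, with $|Z|\le\|\phi(V)x\|$ for $\sigma\ge0$, such that*

$$P(p)X(p)=Z(p)+e^{-p}Q(p),\qquad p\ne0. \tag{2.4}$$

*(ii) Let $0<\omega_1\le\omega_2$. Suppose that $|P(p)|\le\eta_1e^{-2\sigma}$ on the right half of the circle $|p|=\omega_1$, that $|P(i\xi)|\le\eta_1$ for $\omega_1\le|\xi|\le\omega_2$, and that $|P(i\xi)|\le\eta_2$ for $|\xi|\ge\omega_2$. Then*

$$\|\phi(V)x\|\le\eta_1\Theta_x(\omega_1)+\eta_2\Theta_x(\omega_2).$$

*Proof.* Extend $x$ by zero to $[0,\infty)$ and let $V$ act there by the same formula. The function $\phi(V)x$ then has Laplace transform $PX$, and on $(1,\infty)$ it is a polynomial of degree less than $d$. Splitting the Laplace integral at $1$ gives (2.4) for $\sigma>0$, and hence for all $p\neq0$.

For (ii), let $\Gamma$ be the imaginary axis with the part $|\xi|<\omega_1$ replaced by the right semicircle. On $[0,1]$,

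$$\phi(V)x(t)=\frac1{2\pi i}\int_\Gamma e^{pt}P(p)X(p)\,dp .$$

For $x\in C_c^\infty(0,1)$ this follows from Laplace inversion and Cauchy's theorem. It extends to all $x$ by continuity, with the integral over the rays taken in the $L^2$ sense. We estimate the rays by Plancherel's theorem. On the semicircle we use $|e^{pt}P|\le\eta_1e^{-\sigma}$ and Jordan's inequality $\int e^{-\sigma}|dp|\le\pi$. $\square$

The last lemma is Ingham's construction [9].

**Lemma 2.6.** *Let $N_j$ be positive integers and let $\omega_j>0$, with $\sum N_j/\omega_j<\infty$. There is $x\in\mathcal H$ with $0<\|x\|\le\sqrt2$ and $\Theta_x(\omega_j)\le5e^{-N_j}$ for all large $j$.*

*Proof.* Choose $j_0$ with $\sum_{j\ge j_0}2eN_j/\omega_j\le\frac12$. Take independent uniform random variables: one on $[0,\frac12]$, and $N_j$ on $[0,2e/\omega_j]$ for each $j\ge j_0$. Let $x$ be the density of their sum. It is supported in $[0,1]$ and bounded by $2$, so $0<\|x\|^2\le2$.

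For $\sigma\ge0$, the transform of the uniform density on $[0,l]$ has modulus at most $\min\{1,2/(l|p|)\}$. Hence $|X(p)|\le e^{-N_j}\min\{1,4/|p|\}$ when $|p|\ge\omega_j$ and $j\geq j_0$. This gives the claim. $\square$

## 3. Main Results

The following assumptions are used only for the method of [18]. The results on span methods do not need them.

**Assumptions 3.1.**

- (A1) $0\le\alpha\le\frac12$, $0\le\delta<1$ and $\alpha(1+\alpha)\le\delta(1-\alpha+2\alpha^2)$.
- (A2) $0<\mu<1$ and $0<\lambda_0\le1$.
- (A3) The method starts at rest, that is, $y_{-1}=y_0$ and $w_{-2}=w_{-1}$. The *starting point* $x:=(1-\delta)y_0+\delta w_{-1}$ satisfies $0<\|x\|\le1.98$.

**Algorithm 3.2** ([18, Algorithm 3.3] applied to (1.3)).

**Step 1.** Compute $w_n$ by (1.2) and $z_n=P_{\mathcal C}(w_n-\lambda_nAw_n)$. Stop if $z_n=w_n$.

**Step 2.** Compute $y_{n+1}=P_{\mathcal T_n}(w_n-\lambda_nAz_n)$, where $\mathcal T_n=\{v:\langle w_n-\lambda_nAw_n-z_n,v-z_n\rangle\le0\}$.

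**Step 3.** Let $\Delta_n=\langle Aw_n-Az_n,y_{n+1}-z_n\rangle$. If $\Delta_n\le0$, put $\lambda_{n+1}=\lambda_n$. Otherwise put

$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu(\|w_n-z_n\|^2+\|y_{n+1}-z_n\|^2)}{2\Delta_n}\Big\}.$$

**Remark 3.3.** Condition (A1) allows the plain method $\alpha=\delta=0$ and every pair admitted by [18, Assumptions 3.2]. Indeed, for $\alpha>0$ those assumptions give $\alpha\delta^2-(\alpha^2+2)\delta+3\alpha+2\alpha^2<0$. Using $\delta^2\ge2\delta-1$, we obtain $\alpha(1+\alpha)<\delta(1-\alpha+\alpha^2/2)$.

By (2.1), the stepsizes decrease to a limit $\lambda\ge\min\{\lambda_0,\mu\}$.

**Lemma 3.4.** *Under Assumptions 3.1, Algorithm 3.2 never stops and its projections are inactive. For $n\ge1$ we have $0<\|y_n\|\le\|x\|$ and $y_n=Y_n(V)x$ with $Y_n\in\mathcal P_{2n}$. There are $c_1,c_2>0$, independent of $x$ and $n$, such that $\tau_n:=-Y_n'(0)$ lies in $[c_1n,c_2n]$ and*

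$$|\log Y_n(\zeta)+\tau_n\zeta|\le c_2n|\zeta|^2\qquad(|\zeta|\le\tfrac1{30}), \tag{3.1}$$

$$|Y_n(\zeta)|\le|1+c_2\zeta|^{2n}\qquad(\zeta\in i\mathbb R). \tag{3.2}$$

*Proof.* We use the change of variables and the energy of [18, Lemma 3.7]. Put $\rho=1-\delta$, $u_n=\rho y_n+\delta w_{n-1}$ and $d_n=u_n-u_{n-1}$. Then $u_{-1}=u_0=x$ and $w_n=u_n+\alpha d_n$. Let

$$\Phi_n=\|u_n\|^2-\alpha\|u_{n-1}\|^2+\chi\|d_n\|^2,\qquad\chi=\delta(1-\alpha)/\rho .$$

Condition (A1) says that $\alpha(1+\alpha)\le(1-\alpha)\chi$. We show by induction that $\|u_n\|,\|w_n\|\le\|x\|$ and $\Phi_n\le(1-\alpha)\|x\|^2$. This is true for $n=0$.

If it holds for $n$, then (2.1) gives

$$\|w_n-\lambda_nAw_n\|^2\le1.98^2+\Big(\frac2{\pi e}\Big)^2<4 .$$

So $z_n=w_n-\lambda_nAw_n$, $\mathcal T_n=\mathcal H$ and $y_{n+1}=w_n-\lambda_nAz_n$. Consequently

$$\|y_{n+1}\|^2=\|w_n\|^2-2\lambda_n\langle Az_n,z_n\rangle-\|w_n-z_n\|^2+\lambda_n^2\|Aw_n-Az_n\|^2\le\|w_n\|^2 .$$

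It follows that

$$\|u_{n+1}\|^2\le\|w_n\|^2-\frac\delta\rho\|d_{n+1}-\alpha d_n\|^2\le\|w_n\|^2-\chi\|d_{n+1}\|^2+\alpha\chi\|d_n\|^2 .$$

Since $\|w_n\|^2=(1+\alpha)\|u_n\|^2-\alpha\|u_{n-1}\|^2+\alpha(1+\alpha)\|d_n\|^2$, we get $\Phi_{n+1}\le\Phi_n$. The inequalities $\|u_{n+1}\|^2\le\Phi_{n+1}+\alpha\|u_n\|^2$ and $\|w_{n+1}\|^2\le\Phi_{n+1}+\alpha\|u_{n+1}\|^2$ complete the induction.

Now put $a_n=\lambda_ne^{-\|w_n\|}$ and $b_n=\lambda_ne^{-\|z_n\|}$. Both lie in $[e^{-2}\min\{\lambda_0,\mu\},1]$. Define

$$h_n(\zeta)=1-b_n\zeta+a_nb_n\zeta^2,\qquad g_n=\delta+\rho h_n .$$

Then $y_{n+1}=h_n(V)w_n$. Hence $u_n=U_n(V)x$ and $y_n=Y_n(V)x$, where $U_{-1}=U_0=1$ and

$$U_{n+1}=g_n\big((1+\alpha)U_n-\alpha U_{n-1}\big),\qquad Y_{n+1}=h_n\big((1+\alpha)U_n-\alpha U_{n-1}\big).$$

All these polynomials equal $1$ at $0$. So $w_n$ and $y_{n+1}$ are nonzero, and the algorithm never stops.

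Let $|\zeta|\le\frac1{30}$, so that $|g_n-1|,|h_n-1|\le\frac1{15}$. The ratios $\psi_n=U_n/U_{n-1}$ satisfy

$$\psi_0=1,\qquad\psi_{n+1}=g_n\,(1+\alpha-\alpha/\psi_n). \tag{3.3}$$

If $|\psi_n-1|\le\frac14$, then $|\psi_{n+1}-1|\le\frac16+\frac76\cdot\frac1{15}<\frac14$. Therefore $Y_n=\psi_1\cdots\psi_n\,h_{n-1}/g_{n-1}$ has an analytic logarithm on this disc, which vanishes at $0$ and is $O(n)$ uniformly. Cauchy's estimate and the Schwarz lemma give (3.1) and $\tau_n\le c_2n$.

The numbers $\beta_n=-\psi_n'(0)$ satisfy $\beta_0=0$ and $\beta_{n+1}=\rho b_n+\alpha\beta_n$. Hence $\tau_n=\beta_1+\dots+\beta_n+\delta b_{n-1}\ge c_1n$.

For imaginary $\zeta$ with $|\zeta|\le\frac1{30}$, (3.1) gives $|Y_n|\le e^{c_2n|\zeta|^2}$. For all $\zeta$, the recursion gives $|Y_n|\le2^n(1+|\zeta|+|\zeta|^2)^n$. These two bounds imply (3.2) after $c_2$ is enlarged. $\square$

Both lower bounds rest on the next lemma. It says that $X$ is seldom nearly as small as $e^{-p}$.

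**Lemma 3.5.** *Let $\|x\|=1$. There are $\gamma\in(0,1)$, $\sigma_0\ge1$ and a nondecreasing function $W\ge0$ with $\int_1^\infty W(\omega)\omega^{-2}d\omega<\infty$ such that, whenever $\sigma_0\le\sigma\le\omega$,*

$$\ell\big\{\xi\in[\sigma,\omega]:|X(\sigma+i\xi)|\le e^{-\gamma\sigma}\big\}\le\frac{W(\omega)}\sigma .$$

*Proof.* Apply Lemma 2.3. If $a\ge1$, the entire function $e^pX(p)$ is bounded in both half-planes and tends to $0$ as $p\to-\infty$. This would force $x=0$. So $a<1$, and we put $\varepsilon=(1-a)/4$ and $\gamma=a+2\varepsilon$. Choose $\sigma_0\ge1$ with $4\int_{|q|>\sigma_0}|q|^{-2}d\nu\le\varepsilon$.

Fix $j\ge0$ and consider $\xi\in[2^j,2^{j+1}]\cap[\sigma,\omega]$. Then $|p|\le2^{j+2}$. Split the last two terms of (2.3) according to whether the point $q$ of the measure $\nu$ satisfies $|q|>2^{j+3}$ or $|q|\le2^{j+3}$.

In the first part $|p-q|\ge|q|/2$, so by (2.2) this part is at most $\varepsilon\sigma$. Wherever $|X|\le e^{-\gamma\sigma}$, the second part must therefore be at least $\varepsilon\sigma$. By (2.2), its integral over $\xi\in\mathbb R$ is at most $\pi\nu_j$, where $\nu_j=\nu\{|q|\le2^{j+3}\}$. Hence the set in question meets $[2^j,2^{j+1}]$ in logarithmic measure at most $\pi2^{-j}\nu_j/(\varepsilon\sigma)$.

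We may thus take

$$W(\omega)=\frac\pi\varepsilon\sum_{1\le2^j\le\omega}2^{-j}\nu_j .$$

Then $\int_1^\infty W\omega^{-2}d\omega=\frac\pi\varepsilon\sum_j4^{-j}\nu_j$, which is finite because $\int(1+|q|^2)^{-1}d\nu<\infty$. $\square$

For the matching upper bound we combine long extragradient steps with a Chebyshev polynomial.

**Lemma 3.6.** *For every $x\in\mathcal H$, every integer $k\ge1$ and every $\omega\ge8k$,*

$$E_{146k}(x)\le2e^{-k^2/\omega}\,\Theta_x(4k)+\Theta_x(\omega).$$

*Proof.* Put $\varepsilon=k/\omega\le\frac18$ and $v=k/p$, and let

$$P(p)=(1-v+v^2)^{72k}\,\frac{T_k(1+2v^2+2\varepsilon^2)}{T_k(1+2\varepsilon^2)} .$$

This equals $\phi(1/p)$ for some $\phi\in\mathcal P_{146k}$. The denominator is $\cosh(2k\operatorname{arsinh}\varepsilon)\ge\frac12e^{k^2/\omega}$. If $|v|\le\frac14$ and $s:=\operatorname{Re}v\ge0$, then

$$|1-v+v^2|^2=1-|v|^2+|v|^4-2s+4s^2-2|v|^2s\le e^{-s}. \tag{3.4}$$

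First let $p=i\xi$. For $4k\le|\xi|\le\omega$, the argument of $T_k$ in the numerator lies in $[0,1]$, so $|P|\le2e^{-k^2/\omega}$. For $|\xi|\ge\omega$ it lies in $[1,1+2\varepsilon^2]$, so $|P|\le1$.

Next let $|p|=4k$ and $\sigma\ge0$. Then $|v|=\frac14$ and $\sigma=16ks$. Using principal branches, put $H(v)=\operatorname{arsinh}\big(v\sqrt{1+\varepsilon^2/v^2}\big)$. This function is purely imaginary at $\pm i/4$, and on the circle $|v|=\frac14$,

$$|H'(v)|=\frac{|v|}{|v^2+\varepsilon^2|^{1/2}\,|1+v^2+\varepsilon^2|^{1/2}}\le\frac{2}{\sqrt3}\cdot\frac8{\sqrt{59}}<\frac4\pi .$$

The arc from $v$ to the nearer of $\pm i/4$ has length at most $\pi s/2$. So $|\operatorname{Re}H(v)|\le2s$, and

$$|T_k(1+2v^2+2\varepsilon^2)|=|\cosh 2kH(v)|\le e^{4ks}.$$

Together with (3.4), this gives $|P|\le2e^{-k^2/\omega}e^{-32ks}=2e^{-k^2/\omega}e^{-2\sigma}$. Now apply Lemma 2.5(ii) with $\omega_1=4k$ and $\omega_2=\omega$. $\square$

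**Theorem 3.7.** *For every nonzero $x\in\mathcal H$,*

$$\sum_{n\ge1}\frac1{n^3}\Big(\log\frac{\|x\|}{E_n(x)}\Big)^2<\infty. \tag{3.5}$$

*For a nondecreasing sequence $R_n\ge0$, the following are equivalent:*

*(a) some span method, started at some $x\ne0$, satisfies $\|x_n\|\le e^{-R_n}$ for all large $n$;*

*(b) $\sum_nR_n^2/n^3<\infty$.*

*Proof.* To prove (3.5) we may assume $\|x\|=1$. Take $\gamma,\sigma_0,W$ from Lemma 3.5, and put

$$\sigma_*=\max\Big\{\sigma_0,\frac{2\log4}{1-\gamma}\Big\},\qquad D=1+\frac{4\pi}{1-\gamma},\qquad c_0=4\sqrt2\,e^D,$$

$$\sigma_n=\min\Big\{n,\ \frac12\log\frac1{E_n(x)}\Big\}.$$

We claim that

$$\sigma_n>\sigma_*\quad\Longrightarrow\quad\sigma_n\le W(c_0n^2/\sigma_n). \tag{3.6}$$

Suppose that this fails for some $n$. Write $\sigma=\sigma_n$, $\omega=c_0n^2/\sigma$ and $r=e^{-2\sigma}$. Then $\sigma\le n<\omega$ and $W(\omega)<\sigma$. Choose $\phi\in\mathcal P_n$ with $\|\phi(V)x\|\le r$. Its degree $d$ is at least $1$, since $r<1$. Let $P,Q,Z$ be as in Lemma 2.5(i).

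*Step 1: $Q$ is controlled by $P$ up to a Blaschke product.* Put $P_0=p^dP$ and $Q_0=p^dQ$. These are polynomials of degree at most $d$, and $P_0$ is monic with $P_0(0)\ne0$. The even real polynomial on the left below has degree $2d$ and is strictly positive on the imaginary axis. Hence it factors as

$$P_0(p)P_0(-p)+r^2p^d(-p)^d=M(p)M(-p), \tag{3.7}$$

where $M$ is real, has degree $d$, and has all its zeros in the open left half-plane.

On the imaginary axis, $|M|^2=|P_0|^2+r^2|p|^{2d}$, and (2.4) gives $|Q|\le|P|+r$. By the maximum principle,

$$|P_0(-p)|\le|M(p)|,\qquad r|p|^d\le|M(p)|,\qquad|Q_0(p)|\le\sqrt2\,|M(p)|$$

throughout the right half-plane. The first two bounds and (3.7) give $|M(-p)|\le|P_0(p)|+r|p|^d$ there. Now $B(p)=M(-p)/M(p)$ is a Blaschke product with $d$ zeros, and the third bound yields

$$|QB|\le\sqrt2\,(|P|+r)\qquad(\operatorname{Re}p>0). \tag{3.8}$$

*Step 2: $P$ is small on most of a long vertical segment.* Let

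$$F=\{\xi\in[n,\omega]:|P(\sigma+i\xi)|>e^{-\sigma}\}.$$

For $\xi\in F$, (2.4) and (3.8) give

$$|XB|\le\frac r{|P|}+2\sqrt2\,e^{-\sigma}\le4e^{-\sigma}\quad\text{at }\sigma+i\xi .$$

Since $\sigma>\sigma_*$, at such a point either $|X|\le e^{-\gamma\sigma}$ or $|B|\le e^{-(1-\gamma)\sigma/2}$.

By Lemma 3.5, the first alternative holds on a subset of $[n,\omega]$ of logarithmic measure at most $1$. By (2.2), $\int_{\mathbb R}\log(1/|B|)\,d\xi\le2\pi n\sigma$. So the second holds on a set of length at most $4\pi n/(1-\gamma)$. As $F\subset[n,\infty)$, we conclude that $\ell(F)\le D$.

*Step 3: this is impossible for degree at most $n$.* Write $\phi(\zeta)=\prod_{k=1}^d(1-m_k\zeta)$ and put $s=1/(\sigma^2+\xi^2)$. Since $\phi$ is real,

$$|P(\sigma+i\xi)|^2=\phi(1/p)\,\phi(1/\bar p)=\prod_{k=1}^d\big(1+(m_k^2-2\sigma m_k)s\big)=:\Pi(s).$$

Here $\Pi(0)=1$ and $\deg\Pi\le n$. Let $S$ be the image of the compact set $[n,\omega]\setminus F$ under $\xi\mapsto s$. On $S$ we have $|\Pi|\le e^{-2\sigma}$. Because $|d\log s|\le2\,d\log\xi$ and $\sigma\le n$,

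$$\ell(S)\ge\log\frac{\sigma^2+\omega^2}{\sigma^2+n^2}-2D\ge\log\frac{\omega^2}{2e^{2D}n^2}=\log\Big(\frac{4n}\sigma\Big)^2 .$$

Lemma 2.4 now gives $\max_S|\Pi|\ge e^{-\sigma}$, a contradiction. This proves (3.6).

*Step 4: summation.* For $a,b>0$, splitting the sum at $n=\sqrt{a/b}$ shows that

$$\sum_{n\ge1}n^{-3}\min\{a,bn^2\}^2\le3ab .$$

Group the indices with $\sigma_n>\sigma_*$ by the integer $j$ for which $2^{j-1}<c_0n^2/\sigma_n\le2^j$. In the $j$-th group, (3.6) gives $\sigma_n\le\min\{W(2^j),\,2c_02^{-j}n^2\}$. Hence

$$\sum_n\frac{\sigma_n^2}{n^3}\le\sigma_*^2\sum_n\frac1{n^3}+6c_0\sum_{j\ge0}\frac{W(2^j)}{2^j}<\infty .$$

Since $\sigma_n$ is nondecreasing, this implies $\sigma_n=o(n)$. So $\sigma_n=\frac12\log(1/E_n(x))$ for large $n$, and (3.5) follows. By Remark 2.2(i), (a) implies (b).

*Step 5: (b) implies (a).* For $j\ge8$ put

$$N_j=\lceil R_{2^{j+1}}\rceil+j,\qquad k_j=2^{j-8},\qquad\omega_j=k_j^2/N_j .$$

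By (b) and monotonicity, $\sum N_j/\omega_j=\sum N_j^2/k_j^2<\infty$. In particular $\omega_j\ge8k_j$ for large $j$. Take $x$ from Lemma 2.6. If $j$ is large and $2^j\le n<2^{j+1}$, then $146k_j\le n$, and Lemma 3.6 gives

$$E_n(x)\le(2\Theta_x(4)+5)\,e^{-N_j}\le\tfrac12e^{-R_n}.$$

Remark 2.2(ii) completes the proof. $\square$

**Remark 3.8.** Since $\|Vx_n\|\ge E_n(Vx)$, the obstruction (3.5) also applies to the residuals $\|Vx_n\|$. Moreover, $E_n(x)$ is the $n$-th residual norm of GMRES for an equation $Vu=b$ with initial residual $x$. Theorem 3.7 therefore also determines the fastest possible convergence of GMRES for this equation.

**Theorem 3.9.** *Fix parameters satisfying (A1) and (A2). For all initial data satisfying (A3), Algorithm 3.2 converges to $0$ in norm, and*

$$\sum_{n\ge1}\frac1{n^{3/2}}\log\frac{\|x\|}{\|y_n\|}<\infty. \tag{3.9}$$

*For a nondecreasing sequence $R_n\ge0$, the following are equivalent:*

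*(a) for some initial data satisfying (A3), $\|y_n\|\le e^{-R_n}$ for all large $n$;*

*(b) $\sum_nR_n/n^{3/2}<\infty$.*

*Proof.* Let $P(p)=Y_n(1/p)$ and $\omega=\sqrt{\tau_n/2}$, with $n$ so large that $\omega\ge30$. Put $c_3=e^{2c_2/c_1}$. By (3.1), $|P|\le c_3e^{-2\sigma}$ on $|p|=\omega$, and $|P(i\xi)|\le c_3$ for $|\xi|\ge\omega$. Lemma 2.5(ii) gives

$$\|y_n\|\le2c_3\,\Theta_x\big(\sqrt{c_1n/2}\big). \tag{3.10}$$

Thus $y_n\to0$ in norm.

If (b) holds, put $N_j=\lceil R_{4^{j+1}}\rceil+j$ and $\omega_j=2^j\sqrt{c_1/2}$ for $j\geq1$. Then $\sum N_j/\omega_j<\infty$. Take $x$ from Lemma 2.6 and set all four initial points equal to $x$. Recall that $c_1$ and $c_3$ do not depend on $x$. For large $j$ and $4^j\le n<4^{j+1}$, (3.10) gives $\|y_n\|\le10c_3e^{-N_j}\le e^{-R_n}$. This is (a).

It remains to prove (3.9), which shows that (a) implies (b). We keep the polynomials $Y_n$ and apply Lemmas 2.5(i) and 3.5 to $x/\|x\|$. On the imaginary axis, (2.4) and (3.2) give

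$$|Q|\le|P|+1\le2|1+c_2/p|^{2n}.$$

The function $Q(p)p^{2n}/(p+c_2)^{2n}$ is bounded and analytic in the right half-plane. So $|Q|\le2|1+c_2/p|^{2n}$ holds there too.

Put $\sigma=\min\{\sqrt n,\log(\|x\|/\|y_n\|)\}$ and suppose $\sigma\ge1$. Let $L\ge30$ and $L\sqrt n\le\xi\le eL\sqrt n$. At $p=\sigma+i\xi$ we have

$$|Z|\le e^{-\sigma},\qquad|P|\ge e^{-2c_2\sigma/L^2},\qquad|Q|\le2e^{(2c_2+c_2^2)\sigma/L^2}.$$

By (2.4),

$$|X(p)|\le3\exp\big(-\sigma+(4c_2+c_2^2)\sigma/L^2\big).$$

Fix $L$ with $(4c_2+c_2^2)/L^2\le(1-\gamma)/2$, and define $\sigma_*$ as in the proof of Theorem 3.7. If $\sigma>\sigma_*$, then $|X(p)|\le e^{-\gamma\sigma}$ on this whole range of $\xi$, which has logarithmic measure $1$. Lemma 3.5 then gives $\sigma\le W(eL\sqrt n)$. So in all cases

$$\sigma\le\sigma_*+W(eL\sqrt n).$$

Since $W(\omega)/\omega\le\int_\omega^\infty W(s)s^{-2}ds\to0$, we have $\sigma<\sqrt n$ for large $n$, and then $\sigma=\log(\|x\|/\|y_n\|)$. Finally, $\sum n^{-3/2}W(eL\sqrt n)$ converges by comparison with $\int_1^\infty W\omega^{-2}d\omega$. $\square$

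**Corollary 3.10.** *Let $a\ge0$. The error bound $\exp(-n/(\log n)^a)$ is attained for all large $n$ by some span method from some nonzero starting point if and only if $a>\frac12$. In particular, no span method converges $R$-linearly from any nonzero starting point. Under Assumptions 3.1, the bound $\exp(-\sqrt n/(\log n)^a)$ is attained for all large $n$ by Algorithm 3.2 from some starting point if and only if $a>1$.*

*Proof.* Both exponents are eventually nondecreasing, so Theorems 3.7 and 3.9 apply. An $R$-linear rate would allow $R_n=cn$ for some $c>0$. $\square$

## 4. Convergence Rate

The fast starting functions of Lemma 2.6 vanish to infinite order at $t=0$. We now treat functions with $x(0)\ne0$. Part (ii) below extends Fejér's asymptotic formula [20, Theorem 8.22.1] for the Laguerre polynomials, which are the functions $(I-V)^n\mathbf 1$.

**Theorem 4.1.** *Let $x$ be absolutely continuous with $x(0)\ne0$.*

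*(i) We have $\lim_{n\to\infty}nE_n(x)=|x(0)|$.*

*(ii) Let Assumptions 3.1 hold with starting point $x$, and put*

$$\lambda=\lim_{n\to\infty}\lambda_n,\qquad\theta=\frac{1-\delta}{1-\alpha},\qquad\kappa=\lambda\Big(1-\frac{\theta\,(1-\alpha+2\alpha^2)}{2(1-\alpha)}\Big).$$

*Then Algorithm 3.2 satisfies*

$$\lim_{n\to\infty}(\theta\lambda n)^{1/4}\|y_n\|=|x(0)|\Big(\frac1\pi\int_0^1e^{-2\kappa s^2}ds\Big)^{1/2}.$$

*Proof.* Define $(Jg)(t)=x(0)g(t)+\int_0^tx'(t-s)g(s)\,ds$. Convolution on $[0,1]$ with an integrable kernel is compact and quasinilpotent. So $J$ is invertible, and both $J-x(0)I$ and $J^{-1}-x(0)^{-1}I$ are compact. Also $J$ commutes with $V$ and $J\mathbf 1=x$. Hence $\phi(V)x=J\phi(V)\mathbf 1$.

(i) As $\phi$ ranges over $\mathcal P_n$, the function $g=\phi(V)\mathbf 1$ ranges over all polynomials of degree at most $n$ with $g(0)=1$. Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $L_j(0)^2=2j+1$. The vectors

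$$e_n=\frac1{n+1}\sum_{j\le n}L_j(0)L_j$$

have norm $1$, tend weakly to $0$, and satisfy $\langle g,e_n\rangle=1/(n+1)$ for every such $g$. The choice $g=e_n/(n+1)$ and the Cauchy–Schwarz inequality give

$$\frac1{\|(J^{-1})^*e_n\|}\le(n+1)E_n(x)\le\|Je_n\| .$$

By compactness, both outer terms tend to $|x(0)|$.

(ii) We use the notation of Lemma 3.4. The inverses $h_n(V)^{-1}$ are uniformly bounded, because $(a_n,b_n)$ lies in the compact square $[0,1]^2$. Theorem 3.9 therefore gives $w_n\to0$ and $z_n\to0$. Thus $a_n,b_n\to\lambda$, and $g_n\to g_\infty:=1-\rho\lambda\zeta+\rho\lambda^2\zeta^2$.

For $|\zeta|\le\frac1{30}$, the maps in (3.3) are contractions of the disc $|\psi-1|\le\frac14$, with constant at most $\frac{16}{15}\cdot\frac12\cdot\frac{16}9<1$. So $\psi_n$ converges uniformly. Hence $n^{-1}\log Y_n$ converges uniformly to an analytic function $\Lambda$ with $\Lambda(0)=0$ and

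$$\Lambda-\log\big(1+\alpha-\alpha e^{-\Lambda}\big)=\log g_\infty .$$

To second order this reads

$$(1-\alpha)\Lambda+\tfrac12\alpha(1+\alpha)\Lambda^2=-\rho\lambda\zeta+(\rho-\tfrac12\rho^2)\lambda^2\zeta^2+O(\zeta^3),$$

so $\Lambda=\theta\lambda(-\zeta+\kappa\zeta^2)+O(\zeta^3)$. It follows that $\tau_n/n\to\theta\lambda$, and that

$$\Psi_n(v):=e^{\sqrt{\tau_n}\,v}\,Y_n\big(v/\sqrt{\tau_n}\big)\longrightarrow e^{\kappa v^2}\quad\text{uniformly on }|v|\le2 .$$

Let $k_n=Y_n(V)\mathbf 1$. Since $V^j\mathbf 1=t^j/j!$, we have $k_n(t)=\frac1{2\pi i}\oint e^{pt}Y_n(1/p)\,dp/p$. For $0<t\le1$, the circle $|p|=\sqrt{\tau_n/t}$ gives

$$k_n(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{2i\sqrt{\tau_nt}\,\sin\varphi}\,\Psi_n\big(\sqrt t\,e^{-i\varphi}\big)\,d\varphi .$$

For a smooth $2\pi$-periodic amplitude $b$ and $r\ge1$, stationary phase [8, Theorem 7.7.5] gives

$$\frac1{2\pi}\int_{-\pi}^\pi e^{ir\sin\varphi}b(\varphi)\,d\varphi=\frac{b(\frac\pi2)e^{i(r-\pi/4)}+b(-\frac\pi2)e^{-i(r-\pi/4)}}{\sqrt{2\pi r}}+O(r^{-1}),$$

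uniformly for $b$ bounded in $C^4$. Our amplitudes are bounded in $C^4$ uniformly in $n$ and $t$, by Cauchy's estimates. Using the trivial bound when $2\sqrt{\tau_nt}<1$, we obtain $\tau_n^{1/4}|k_n(t)|\le ct^{-1/4}$. We also obtain, for each $t\in(0,1]$,

$$\tau_n^{1/4}k_n(t)-\pi^{-1/2}t^{-1/4}e^{-\kappa t}\cos\big(2\sqrt{\tau_nt}-\tfrac\pi4\big)\longrightarrow0 .$$

By dominated convergence this holds in $\mathcal H$ as well. The Riemann–Lebesgue lemma now shows that $\tau_n^{1/4}k_n$ tends weakly to $0$, and that

$$\tau_n^{1/2}\|k_n\|^2\longrightarrow\frac1{2\pi}\int_0^1t^{-1/2}e^{-2\kappa t}dt=\frac1\pi\int_0^1e^{-2\kappa s^2}ds .$$

Since $y_n=Jk_n$ and $J-x(0)I$ is compact, (ii) follows. $\square$

## 5. Examples

The statements in this section concern the exact iteration in $L^2[0,1]$. They follow from the results above and involve no simulation.

**Example 5.1** (Effect of the correction terms). In the setting of Theorem 4.1(ii), let $(\alpha,\delta)\ne(0,0)$. Then (A1) gives $\delta>\alpha$, so $\theta<1$. Also $2\kappa\le\lambda(2-\theta)\le\lambda+1-\theta$.

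Compare this run with a run of the plain method $\alpha=\delta=0$ that has the same starting point and the same limiting stepsize. The ratio of the squared errors tends to

$$\theta^{-1/2}\,\frac{\int_0^1e^{-2\kappa s^2}ds}{\int_0^1e^{-\lambda s^2}ds}\ \ge\ \theta^{-1/2}\int_0^1e^{-(1-\theta)s^2}ds\ \ge\ \theta^{-1/2}e^{-(1-\theta)/3}\ >\ 1 .$$

We used Chebyshev's integral inequality, Jensen's inequality and $\log(1/\theta)\ge1-\theta$. At equal limiting stepsize, every admissible nonzero choice of $(\alpha,\delta)$ therefore increases the asymptotic error.

**Example 5.2** (The data of [18, Example 5.3]). There $\alpha=0.1$, $\delta=0.95$, $\lambda_0=10^{-3}$ and $x(t)=0.05\,y_0(t)+1.9\sin(t+1)$. In Cases I–III, the function $y_0$ is nonnegative and absolutely continuous, with $\|y_0\|<2.2$. Since $1.81<\|1.9\sin(t+1)\|<1.82$, we have $1.81<\|x\|<1.93$ and $x(0)>0$. So Theorem 4.1 applies. Case IV does not satisfy (A3), and we make no claim about it.

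Here $\theta=1/18$ and $0<\kappa<10^{-3}$, so

$$\|y_n\|\sim c\,\frac{x(0)}{\sqrt\pi}\Big(\frac{18}{\lambda n}\Big)^{1/4},\qquad0.999<c<1 .$$

For small errors, this takes about $18$ times as many iterations as the plain method with the same $\lambda$.

Moreover, (2.1) gives $\|y_{n+1}-w_n\|\le2.4\cdot10^{-4}$. From $d_{n+1}=\alpha d_n+\rho(y_{n+1}-w_n)$ we get $\|d_n\|\le1.4\cdot10^{-5}$. Hence $\|y_n\|>1.8$ for $1\le n\le14$. The counts of $12$ and $13$ iterations reported for these cases in [18, Table 3] come from a test on successive differences. At those indices the exact iterates are still far from the solution.

## 6. Conclusion

On problem (1.3), the linear rate that [18] obtains under strong pseudomonotonicity cannot be recovered by any span method from any nonzero starting point, however many correction terms are used. For nondecreasing $R_n$, the attainable errors $e^{-R_n}$ are exactly those with $\sum R_n^2/n^3<\infty$. Under Assumptions 3.1, the method of [18] attains exactly those with $\sum R_n/n^{3/2}<\infty$, whatever the admissible values of $\alpha$ and $\delta$. Our proofs use the special form of the Volterra operator. We leave open the corresponding criteria for fractional integration and for methods that evaluate resolvents.
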